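# Which treatment clusters are valid instruments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable (IV) estimands between clusters of unordered treatments are causal under assumptions that depend on how the treatments are classified. These assumptions can be refuted, but in general not verified. This paper treats the classification as unknown. We derive the identified set for the collection of valid classifications in closed form, and show that it is sharp under observable conditions on take-up. Validity carries over between classifications: if a two-cluster classification is valid, so is every unrefuted one that crosses it. With $J$ treatments, the exponentially many unrefuted two-cluster classifications fall into at most $J+1$ groups, each valid or invalid as a whole. All of them can be screened in polynomial time up to a factor of two in the test statistic, and no smaller factor is possible unless P=NP. We also derive the identified set in regression discontinuity designs, where exact screening is NP-complete.

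## 1 Introduction

Evaluations with many unordered treatments often report effects between groups of treatments. Students are offered and choose individual fields of study, for instance, while the reported effect compares STEM with non-STEM. Nibbering, Oosterveen and Silva (2026), henceforth NOS, give assumptions on the unclustered choices under which such an IV estimand is a weighted average of local average treatment effects (LATEs). They also derive testable necessary conditions. Both results take the classification as given. However, the 22 fields in their application can be divided into two clusters in more than two million ways, and a researcher may be more confident that some classification works than that a particular one does. NOS caution against a search, because passing the test does not establish validity and because selection distorts inference. This leaves open what the data can say about *which* classifications are valid.

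This paper answers that question. The validity of one classification, combined with the data, can force the validity of others. We describe these implications with a single rule and show that, under observable conditions on take-up, there are no others. The rule has three consequences. First, validity passes between any two unrefuted two-cluster classifications that cut across each other, and between no other pairs in general. Second, the untestable content of all two-cluster classifications together amounts to at most $J+1$ yes-or-no questions. Third, once a comparison cluster is valid, the assumptions needed to divide the remaining treatments into further clusters become verifiable.

These results make a search over classifications usable. We give a necessary and sufficient condition under which a classification is valid as soon as any classification is. When that condition fails, pairs of offers on which the candidates agree still identify causal effects. We provide a polynomial-time search with an optimal approximation factor, and inference that accounts for the search. The design matters: in the regression discontinuity design (RDD) of NOS, each pair of offers concerns a different population, and both the identified set and the complexity of the search change.

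The closest work concerns data-driven clusters. Nibbering, Oosterveen and Silva (2022) estimate clusters from first-stage coefficients. Heinesen et al. (2022) object that, with three treatments, these coefficients reveal only differences between shares of defiers. They also note that one share is identified if the other is known to be zero, an observation that Theorem 3(a) extends. Sun and Wüthrich (2024) estimate the set of pairs of instrument values that pass validity tests, and allow this set to be larger than the set of valid pairs. We are not aware of earlier work that characterizes which collections of classifications can be valid together.

A wider literature studies the testable implications of a fixed model. Kitagawa (2015) shows that IV validity is refutable but not verifiable. Bai, Huang and Tabord-Meehan (2026) and Kaido and Ponomarev (2026) derive sharp implications with multiple treatments. Our sharpness proof builds on the construction of Bai et al., which in our setting makes all unrefuted classifications valid at once. We modify it to make any logically possible subset of them valid. Heckman and Pinto (2018) and Harris (2022) study related monotonicity conditions, and Kang et al. (2016) assume that an unknown subset of instruments is valid in a linear model.

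Section 2 sets up the model. Section 3 derives the identified set with two clusters, and Section 4 considers more clusters. Section 5 studies search and inference, Section 6 treats the fuzzy RDD, and Section 7 concludes. Appendix A contains the longer proofs.

## 2 IV with treatment clusters

The treatment $D$ and the instrument $Z$ take values in $N=\{1,\dots,J\}$, with $J\geq3$. We call $Z=z$ an offer of treatment $z$, and every offer has positive probability. A *population* is a joint distribution of the potential treatments $D(z)$ and potential outcomes $Y(l)$. Relations between events hold up to probability zero. The following assumption is maintained throughout.

**Assumption 1 (IV assumptions).** *$D=D(Z)$, $Y=Y(D)$, and $Z$ is independent of $(D(1),\dots,D(J),Y(1),\dots,Y(J))$.*

A *classification* is a partition $S=\{S_1,\dots,S_C\}$ of $N$ with $C\geq2$, and $S(l)$ denotes the cluster that contains $l$. It is *valid* for the comparison cluster $S_b$ if, for all $j\notin S_b$ and $k\in S_b$,

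$$D(j)\neq D(k)\ \Longrightarrow\ D(j)\in S(j)\text{ and }D(k)\in S_b. \tag{1}$$

Condition (1) is equivalent to the monotonicity, irrelevance, and control group assumptions of NOS taken together (see their Table 2). Given relevance, their Theorems 1 and 2 then express the IV estimands between clusters as weighted averages of LATEs.

Let $p_z(l,y)$ be the density of $(D,Y)$ given $Z=z$, where outcome densities are taken with respect to a common $\sigma$-finite measure $\nu$. We call $c=(l,y)$ a *cell*. Integrals over cells sum over $l$ and integrate over $y$. The first-stage coefficients are $\pi_{ljk}=\mathbb P[D=l|Z=j]-\mathbb P[D=l|Z=k]$. A classification is *unrefuted* for $S_b$ if, for all $j\notin S_b$, $k\in S_b$, and almost all cells,

$$p_j(l,y)-p_k(l,y)\ \begin{cases}\geq0 & \text{if } l\in S(j),\\ \leq 0 & \text{if } l\in S_b,\\ =0&\text{otherwise.}\end{cases} \tag{2}$$

These are the necessary conditions in Proposition 1 of NOS. We ignore null sets of cells from here on.

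A *split* is a classification with two clusters. For a split, neither (1) nor (2) depends on which cluster is the comparison. We write $\mathcal V$ for the set of valid splits and $\mathcal U$ for the set of unrefuted splits. The data determine $\mathcal U$, and the object of interest is $\mathcal V\subseteq\mathcal U$.

**Lemma 1 (Valid splits).** *A split $S$ is valid if and only if $\{D(k)=l\}\subseteq\{D(j)=l\}$ for all $l$, $j\in S(l)$, and $k\notin S(l)$.*

Indeed, (1) fails exactly when someone changes treatment between two offers from different clusters and, under one of the two offers, takes a treatment outside that offer's cluster.

## 3 The set of valid splits

This section first derives the identified set for $\mathcal V$. It then shows which pairs of splits are linked, gives an example, and identifies causal effects when the valid split remains unknown.

### 3.1 The identified set

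By (2), a split is unrefuted if, in every cell $c=(l,y)$, the offers in $S(l)$ have weakly higher density than all other offers. The two sets of offers are then separated by the *gap*

$$I_S(c)=[\underline p_S(c),\overline p_S(c)],\qquad \underline p_S(c)=\max_{k\notin S(l)}p_k(c),\qquad \overline p_S(c)=\min_{j\in S(l)}p_j(c).$$

The gap may be a single point. A cell is *exempt* for $S$ if $S(l)=\{l\}$ or $\underline p_S(c)=0$. For $\mathcal K\subseteq\mathcal U$, define the closure

$$\mathrm{cl}(\mathcal K)=\{S'\in\mathcal U:\ \text{for almost every cell } c \text{ not exempt for } S', \text{ some } S\in\mathcal K \text{ has } I_S(c)\subseteq I_{S'}(c)\}.$$

The closure depends only on the observed distribution. For sharpness we use two conditions on that distribution. Let $M(l,y)=\max_{z\neq l}p_z(l,y)$.

**Assumption 2 (Take-up).** *(a) $p_l(l,y)>M(l,y)$ whenever $M(l,y)>0$. (b) $\int M<1$.*

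Part (a) says that the offer of a treatment raises its take-up more than any other offer does. Part (b) limits noncompliance. Together they are a strict version of the inequalities in Theorem 4.1 of Bai et al. (2026). We do not impose their behavioral model on the population. A *full complier* is an individual with $D(z)=z$ for all $z$.

**Theorem 1 (Identified set for the valid splits).**

*(a) In every population, $\mathcal V=\mathrm{cl}(\mathcal V)$.*

*(b) Under Assumption 2, for every $\mathcal K\subseteq\mathcal U$ there is a population that generates the data and has $\mathcal V=\mathrm{cl}(\mathcal K)$. Hence the identified set for $\mathcal V$ is $\{\mathcal K\subseteq\mathcal U:\mathcal K=\mathrm{cl}(\mathcal K)\}$.*

*(c) Under Assumption 2(a) alone, such a population exists for every $\mathcal K$ whose members are all valid in some population that generates the data and has a positive share of full compliers.*

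Appendix A.1 gives the proof. The idea behind part (a) is that a valid split orders the sets of individuals who take a treatment under different offers, as in Lemma 1. Two ordered sets with the same probability must coincide. Ties in the data therefore extend the order to pairs of offers that the split itself does not restrict. Part (b) shows that this argument exhausts the information in the data. Part (c) shows that the bound on noncompliance is needed only to ensure that the splits in $\mathcal K$ can be valid in the first place.

The next result follows by applying Theorem 1 to the sets $\mathcal K=\{S\}$.

**Corollary 1 (Verifiable splits).** *Suppose that at least one split is valid. An unrefuted split $S'$ is valid if, in every cell not exempt for it, its gap contains the gap of every unrefuted split. Under Assumption 2, if this condition fails, the data are also generated by a population in which some split is valid and $S'$ is not.*

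### 3.2 Crossing splits

Two splits *cross* if each cluster of one intersects each cluster of the other. Suppose that $S$ and $S'$ are unrefuted, and that there are offers $a\in S(l)\setminus S'(l)$ and $a'\in S'(l)\setminus S(l)$. In every cell $c=(l,y)$,

$$p_{a'}(c)\leq\underline p_S(c)\leq\overline p_S(c)\leq p_a(c)\leq \underline p_{S'}(c)\leq\overline p_{S'}(c)\leq p_{a'}(c), \tag{3}$$

so both gaps are the same single point. For crossing splits, such offers exist for every $l$. Crossing unrefuted splits thus have identical gaps, and Theorem 1(a) makes them valid or invalid together.

For any two distinct splits, such offers exist for at least one $l$. Hence, if an unrefuted split has a gap of positive length for every treatment, on a non-null set of outcomes, it is the only unrefuted split.

The transfer between crossing splits does not depend on exact ties. To show this, we measure the true and the observable violation of a split by

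$$\delta(S)=\max\ \mathbb P[D(k)=l,\,D(j)\neq l],\qquad v(S)=\max\ (-\pi_{ljk})_+,$$

where both maxima run over $l$, $j\in S(l)$, and $k\notin S(l)$. A split is valid if and only if $\delta(S)=0$.

**Theorem 2 (Transfer of validity).**

*(a) If $S$ and $S'$ cross, then $v(S')\leq\delta(S')\leq 2\delta(S)+v(S')$.*

*(b) For any ordering of the treatments, there are data whose unrefuted splits are the $J-1$ splits into an initial segment and the rest, and for which any subset of these can be $\mathcal V$. Hence, for any two distinct splits that do not cross, the first can be valid while the second is unrefuted and invalid.*

*(c) The unrefuted splits have at most $J+1$ distinct gap functions $I_S(\cdot)$, and this number is attained for every $J\geq4$. Splits with the same gap function are either all valid or all invalid.*

Appendix A.2 gives the proof. By part (a), one valid split point identifies the largest share of violators, $\delta(S')=v(S')$, for every split that crosses it. Offsetting flows of defiers, which are the concern of Heinesen et al. (2022), cannot hide a violation there. Part (c) shows that although $\mathcal U$ may contain all $2^{J-1}-1$ splits, at most $J+1$ binary facts about their validity are unknown. Part (b) shows that $J-1$ such facts can be logically independent.

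### 3.3 An example with fields of study

Table 1 shows hypothetical take-up rates for four fields. An offer of Physics draws students out of Engineering, and an offer of Economics draws them out of Business.

**Table 1: Enrollment by offer, in percent**

| Offer | Physics | Economics | Engineering | Business |
|---|---|---|---|---|
| Physics | 75 | 5 | 5 | 15 |
| Economics | 5 | 75 | 15 | 5 |
| Engineering | 5 | 5 | 75 | 15 |
| Business | 5 | 5 | 15 | 75 |

*Notes: The outcome is taken to be constant. Assumption 2 holds with $\int M=0.4$.*

The STEM split is refuted, because enrollment in Engineering is lower under a Physics offer than under a non-STEM offer. Close substitutes may therefore have to be placed in different clusters. Only two of the seven splits are unrefuted. One pairs Physics with Economics, and the other pairs Physics with Business. These splits cross, so either both are valid or no split is. Theorem 1(b) shows that the data are compatible with both cases.

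### 3.4 Causal effects when the valid split is unknown

A split *separates* $j$ and $k$ if $S(j)\neq S(k)$. Suppose that $Y$ is integrable and define

$$\beta_{jk}=\frac{\mathbb E[Y|Z=j]-\mathbb E[Y|Z=k]}{\tfrac12\sum_l|\pi_{ljk}|}$$

whenever the denominator is positive. This estimand does not refer to a classification.

**Proposition 1 (Offers on which the candidates agree).** *Suppose that $\mathcal K\subseteq\mathcal U$ contains a valid split, and that every split in $\mathcal K$ separates $j$ and $k$. Then (1) holds for the pair $(j,k)$ under every split in $\mathcal K$, and*

$$\beta_{jk}=\mathbb E[Y(D(j))-Y(D(k))\mid D(j)\neq D(k)].$$

Appendix A.3 gives the proof. If competing definitions of STEM all pass the test and one of them is valid, the offers on which they agree identify effects across clusters under every definition. No one is moved by these offers into or out of a disputed field.

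## 4 Multiple treatment clusters

Classifications with more clusters require the control group assumption of NOS. The next theorem shows that they add no untestable content beyond that of a split.

**Theorem 3 (Valid classifications with multiple clusters).**

*(a) A classification is valid for $S_b$ if and only if the split $\{S_b,N\setminus S_b\}$ is valid and $\pi_{ljk}=0$ for all $k\in S_b$ and all $j,l\notin S_b$ in different clusters.*

*(b) Link $z$ and $l$ if $\mathbb P[D=l|Z=z]>\min_{z'}\mathbb P[D=l|Z=z']$. Suppose that some classification with $C\geq3$ is valid for two different comparison clusters. Then, for every classification with at least three clusters, the following are equivalent: it is valid for two comparison clusters; it is valid for all comparison clusters; no link joins two of its clusters.*

Appendix A.4 gives the proof. Part (a) extends Theorem 1 to all classifications, because it reduces each of them to one split and an observable condition. It also shows that a valid comparison cluster has a unique finest valid classification. Its other clusters are the connected components of the graph on $N\setminus S_b$ that joins $j$ and $l$ when $\pi_{ljk}\neq0$ for some $k\in S_b$.

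Part (b) applies to studies that report effects between all pairs of three or more clusters. If any classification supports such a table of effects, the set of all classifications that do so is point identified from the first stage. It consists of the ways to merge the connected components of the links into at least three clusters.

## 5 Searching over splits

In a sample, the conditions in (2) can only be checked up to a tolerance. Consider $T$ tests $t=(l,A)$, each consisting of a treatment and a set of outcomes. Let $q_z(t)$ be the value or an estimate of $\mathbb P[D=l,Y\in A|Z=z]$, and define

$$v_q(S)=\max_{t=(l,A)}\ \max_{j\in S(l),\,k\notin S(l)}\big(q_k(t)-q_j(t)\big)_+.$$

Each inequality involves the clusters of three treatments, which suggests that a search is hard. However, once the size of a cluster is known, the inequalities can be replaced by restrictions on two treatments at a time.

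Let $x_z=1$ if $z\in S_1$ and $x_z=0$ otherwise. Order the values for each test as $q_{(1)}(t)\geq\dots\geq q_{(J)}(t)$. Fix a tolerance $\epsilon\geq0$ and a size $s\in\{1,\dots,J-1\}$, and set $s_1=s$ and $s_0=J-s$. For every test $t=(l,A)$, offer $z$, and $e\in\{0,1\}$, impose

$$\begin{aligned}x_l=e&\ \Longrightarrow\ x_z=e &&\text{if } q_z(t)>q_{(s_e+1)}(t)+\epsilon,\\ x_l=e&\ \Longrightarrow\ x_z\neq e &&\text{if } q_z(t)<q_{(s_e)}(t)-\epsilon.\end{aligned} \tag{4}$$

Let $\widehat{\mathcal U}_\epsilon$ be the set of splits that satisfy (4) for some $s$. We do not require $|S_1|=s$.

**Theorem 4 (Screening all splits).**

*(a) $\{S:v_q(S)\leq\epsilon\}\subseteq\widehat{\mathcal U}_\epsilon\subseteq\{S:v_q(S)\leq2\epsilon\}$. In time polynomial in $J$ and $T$, one can decide whether $\widehat{\mathcal U}_\epsilon$ is empty, find a member, and find all pairs that every member separates.*

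*(b) It is NP-hard to distinguish the case in which some split has $v_q(S)\leq\epsilon$ from the case in which all splits have $v_q(S)\geq2\epsilon$. This holds even if $q$ contains only first-stage probabilities.*

Appendix A.5 gives the proof. The search is exact when $\epsilon=0$, and the factor two is optimal unless P=NP. The next corollary addresses the pre-testing problem raised by NOS.

**Corollary 2 (Inference after the search).** *Take a random sample with at least $n$ observations per offer, and condition on the offers. Apply (4) to the sample frequencies with $\epsilon=2r$, where $r=\sqrt{\log(2JT/\alpha)/(2n)}$. With probability at least $1-\alpha$, the set $\widehat{\mathcal U}_\epsilon$ contains every valid split, and each member violates the tested population inequalities by at most $6r$. On that event, if some split is valid, every $\beta_{jk}$ whose pair is separated by all members is a LATE across the clusters of each valid split.*

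To see this, note that by Hoeffding's inequality all $JT$ frequencies are within $r$ of their means with probability at least $1-\alpha$. The two violation measures of any split then differ by at most $2r$. Theorem 4(a) gives the first claim, and Proposition 1 with $\mathcal K=\mathcal V$ gives the second.

An empty $\widehat{\mathcal U}_\epsilon$ rejects the existence of a valid split. Otherwise, take intervals that cover all the $\beta_{jk}$ simultaneously with probability $1-\alpha'$, and report those for the selected pairs. If some split is valid, all reported intervals cover causal effects with probability at least $1-\alpha-\alpha'$. The correction is for $\binom J2$ pairs, although the search covers $2^{J-1}-1$ splits.

## 6 Fuzzy RDD with unknown clusters

In the fuzzy RDD of NOS, an individual with preferred treatment $j$ and next-best treatment $k$ is offered $j$ above a cutoff and $k$ below it. Under their continuity assumption, the individuals at the cutoff in each *stratum* $(j,k)$ form a separate population with two offers and its own densities $p_j$ and $p_k$. We suppose that every ordered pair is a stratum. A split is valid, or unrefuted, if (1), or (2), holds for the pair $(j,k)$ in every stratum that it separates.

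Proposition 1 uses one pair of offers, so it continues to hold within each stratum. The transfer between crossing splits compares different pairs in the same population, and it does not survive.

**Theorem 5 (Valid splits in the fuzzy RDD).**

*(a) An unrefuted split is valid if every stratum that it separates is separated by some valid split.*

*(b) Suppose that in every stratum at least two treatments $l$ have $\int\min\{p_j(l,y),p_k(l,y)\}\,d\nu(y)>0$. For every $\mathcal K\subseteq\mathcal U$, the data are generated by a population whose valid splits are exactly the unrefuted splits that separate only strata separated by members of $\mathcal K$. In particular, any unrefuted split can be the only valid one.*

*(c) Deciding from exact first-stage probabilities whether an unrefuted split exists is NP-complete, even if compliance is arbitrarily close to perfect.*

Appendix A.6 gives the proof. Parts (a) and (b) give the sharp identified set in this design. When offers are randomized over a common population, at most $J+1$ facts about validity are unknown. In the RDD, each unrefuted split can be valid while all the others fail. Under the overlap condition in (b), a split is then verifiable in the sense of Corollary 1 only if it is the unique unrefuted split.

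## 7 Conclusion

The causal interpretation of IV with treatment clusters depends on a classification that is usually fixed in advance. This paper shows what the data reveal when it is not. With a common population, the valid splits are closed under inclusion of gaps, and under observable conditions on take-up this is the only restriction on them. The result tells a researcher when a classification is valid as soon as any classification is, and it supports a fast search followed by valid inference. In a fuzzy RDD fewer implications hold, but offers on which the candidates agree still identify causal effects.

Independence and exclusion at the unclustered level are maintained throughout. The existence of a valid classification also remains an assumption. It can be refuted, and it is weaker than the assumption that one particular classification is valid.

## A Proofs of the theoretical results

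### A.1 Proof of Theorem 1

**Part (a).** Valid splits are unrefuted, and $\mathcal V\subseteq\mathrm{cl}(\mathcal V)$ by definition. Take $S'\in\mathrm{cl}(\mathcal V)$. Fix $l$ with $S'(l)\neq\{l\}$, and offers $j'\in S'(l)$ and $k'\notin S'(l)$. For a set $A$ of outcomes, let $E_z=\{D(z)=l,\,Y(l)\in A\}$. By Assumption 1, $\mathbb P[E_z]=\int_Ap_z(l,y)\,d\nu(y)$. It suffices to show that $E_{k'}\subseteq E_{j'}$ for each piece $A$ of a finite partition of the outcomes.

On the piece where $\underline p_{S'}=0$, the event $E_{k'}$ is null. Divide the remaining outcomes into finitely many pieces such that, on each piece, fixed $S\in\mathcal V$, $j\in S(l)$, and $k\notin S(l)$ satisfy $I_S=[p_k,p_j]\subseteq I_{S'}$. On such a piece, $p_{k'}\leq p_k\leq p_j\leq p_{j'}$.

If $k'\in S(l)$, Lemma 1 gives $E_k\subseteq E_{k'}$. Since $\mathbb P[E_{k'}]\leq\mathbb P[E_k]$, these events coincide, and we may replace $k'$ by $k$. Similarly, if $j'\notin S(l)$, then $E_{j'}\subseteq E_j$ and $\mathbb P[E_j]\leq\mathbb P[E_{j'}]$, so we may replace $j'$ by $j$. After these replacements, $j'\in S(l)$ and $k'\notin S(l)$, and Lemma 1 gives the inclusion.

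It remains to consider $S'(l)=\{l\}$. Since $J\geq3$, the previous argument applies to every $m\neq l$. It shows that $D(l)=m$ implies $D(k)=m$ for all $k$. Hence $D(k)=l$ implies $D(l)=l$. By Lemma 1, $S'$ is valid.

**Part (b).** *Construction.* Assumption 2 gives $\sum_l\int p_l(l,y)\,d\nu(y)\geq1>\int M$. So there is an $\eta\in(0,1]$ for which

$$\bar M(l,y)=M(l,y)+\eta\,\big(p_l(l,y)-M(l,y)\big)$$

integrates to one. We have $M\leq\bar M\leq p_l$, and $\bar M>M$ wherever $M>0$.

In each cell $c=(l,y)$, place *marks* at $0$, at $\bar M(c)$, and at the midpoint of $I_S(c)$ for every $S\in\mathcal K$ with $S(l)\neq\{l\}$. All marks lie in $[0,\bar M(c)]$.

An individual draws a cell $c=(l,y)$ from the density $\bar M$, and a point $W$ uniformly from $(0,\bar M(c))$. She then draws $W_1,\dots,W_J$ independently and uniformly between the two consecutive marks that enclose $W$. Given $c$, each $W_z$ is uniform on $(0,\bar M(c))$. Set

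$$D(z)=l\ \text{ if } W_z\leq p_z(c),\qquad D(z)=z\ \text{ otherwise.}$$

Set $Y(l)=y$. For $m\neq l$, draw $Y(m)$ independently from the density proportional to $p_m(m,\cdot)-\bar M(m,\cdot)$, or set it to a constant if this function vanishes. Draw $Z$ independently of everything else.

*The population generates the data.* Fix an offer $z$. A cell $(l,y)$ with $l\neq z$ is observed only for individuals who drew it, and it has density $p_z(l,y)$. Individuals who drew a cell of treatment $z$ take $z$ and contribute the density $\bar M(z,\cdot)$. All remaining individuals also take $z$, and their mass is

$$1-\sum_{l\neq z}\int p_z(l,y)\,d\nu-\int\bar M(z,y)\,d\nu=\int\big(p_z(z,y)-\bar M(z,y)\big)\,d\nu .$$

They therefore contribute the density $p_z(z,\cdot)-\bar M(z,\cdot)$, as required.

*The valid splits.* Let $S'$ be unrefuted, $j\in S'(l)$, and $k\notin S'(l)$. Since $k\neq l$, only individuals who drew a cell $c$ of treatment $l$ can have $D(k)=l$. They all have $D(l)=l$. The inclusion in Lemma 1 can thus fail only for $j\neq l$, and it fails exactly when $W_k\leq p_k(c)$ and $W_j>p_j(c)$.

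If a mark lies in $[p_k(c),p_j(c)]$, this event has probability zero, because $W_k$ and $W_j$ lie strictly between the same consecutive marks. If no mark lies there, it has positive probability given $c$, because $W_k$ and $W_j$ are independent between the enclosing marks. When $S'(l)\neq\{l\}$, the minimum that defines $\overline p_{S'}(c)$ is attained at some $j\neq l$. Hence $S'$ is valid if and only if a mark lies in $I_{S'}(c)$ for almost every cell with $S'(l)\neq\{l\}$.

If $\underline p_{S'}(c)=0$, the mark $0$ lies in the gap. Otherwise the cell is not exempt, and

$$0<\underline p_{S'}(c)\leq\overline p_{S'}(c)\leq M(c)<\bar M(c)\leq p_l(c). \tag{5}$$

Then neither $0$ nor $\bar M(c)$ lies in $I_{S'}(c)$. The midpoint of $I_S(c)$ lies in $I_{S'}(c)$ if and only if $I_S(c)\subseteq I_{S'}(c)$. This is because the endpoints of $I_{S'}(c)$ are among the values $p_z(c)$, and none of these values lies in the interior of $I_S(c)$. Finally, a split with $S(l)=\{l\}$ has the gap $[M(c),p_l(c)]$, which by (5) is not contained in $I_{S'}(c)$. So $S'$ is valid if and only if $S'\in\mathrm{cl}(\mathcal K)$. Together with part (a), this gives the identified set.

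**Part (c).** Let $Q$ be the given population, $\lambda>0$ its share of full compliers, and $Q_0$ their distribution. Put $Q'=\kappa Q+(1-\kappa)Q_0$ with $\kappa=1/(2J)$. Under $Q'$, the densities $p_z(l,y)$ with $z\neq l$ are multiplied by $\kappa$, and $p_l(l,y)$ is multiplied by at least $\kappa$. Since $\int M\leq J$, the data of $Q'$ satisfy Assumption 2.

Under Assumption 2(a), the value $p_l(l,y)$ affects only the gap of the split with $S(l)=\{l\}$. That gap is never empty, its cell is exempt for this split, and it is not contained in the gap of any split for which the cell is not exempt. The data of $Q$ and $Q'$ therefore have the same set $\mathcal U$ and the same closure. By part (b), some $Q''$ generates the data of $Q'$ and has valid splits $\mathrm{cl}(\mathcal K)$.

Since $\lambda Q_0\leq Q$, we have $(\lambda/2)Q'\leq Q$. So $Q=(\lambda/2)Q'+(1-\lambda/2)R$ for some population $R$. Every split in $\mathrm{cl}(\mathcal K)$ is valid in $Q$ by part (a), and hence in $R$. The mixture $(\lambda/2)Q''+(1-\lambda/2)R$ generates the original data. A split is valid in it if and only if it is valid in both components, that is, if and only if it belongs to $\mathrm{cl}(\mathcal K)$. ∎

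### A.2 Proof of Theorem 2

**Part (a).** Fix $l$ and let $d(j,k)=\mathbb P[D(k)=l,D(j)\neq l]$. Then

$$d(j,k)\leq d(j,z)+d(z,k),\qquad d(j,k)=d(k,j)-\pi_{ljk}.$$

The identity gives $v(S')\leq\delta(S')$. For the upper bound, take $j\in S'(l)$ and $k\notin S'(l)$. Choose $a\in S(l)\setminus S'(l)$ and $a'\in S'(l)\setminus S(l)$. There are four cases.

1. If $j\in S(l)$ and $k\notin S(l)$, then $d(j,k)\leq\delta(S)$.
2. If $j\notin S(l)$ and $k\in S(l)$, then $d(j,k)=d(k,j)-\pi_{ljk}\leq\delta(S)+v(S')$.
3. If $j,k\in S(l)$, then $d(j,k)\leq d(j,a')+d(a',k)$. The first term is at most $\delta(S)$, and case 2 bounds the second.
4. If $j,k\notin S(l)$, then $d(j,k)\leq d(j,a)+d(a,k)$. Case 2 bounds the first term, and the second is at most $\delta(S)$.

**Part (b).** Label the treatments in the given order, let $Y$ be constant, and put $\tau=1/(4J)$. Set $p_z(1)=\tau(J+1-z)$ for $z\geq2$, and $p_z(J)=\tau z$ for $z\leq J-1$. Assign all remaining probability under offer $z$ to treatment $z$. Assumption 2 holds.

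The values $p_z(1)$ strictly decrease in $z$, the values $p_z(J)$ strictly increase, and $M(l)=0$ for all other $l$. The unrefuted splits are therefore those with a cluster $\{1,\dots,s\}$, for $s<J$. For treatment $1$, their gaps have positive length and disjoint interiors, and the same holds for treatment $J$. Since $J\geq3$, one of these two cells is not exempt for any given split. So every $\mathcal K\subseteq\mathcal U$ equals its closure, and Theorem 1(b) applies.

If two distinct splits do not cross, a cluster of one is strictly contained in a cluster of the other. Both clusters are then initial segments of a suitable ordering.

**Part (c).** The last claim follows from Theorem 1(a). For the count, choose one unrefuted split for each gap function. By (3), no two of them cross. We use the splits-equivalence theorem (Buneman, 1971; Semple and Steel, 2003, Theorem 3.1.4). It states that pairwise non-crossing splits of $N$ correspond one-to-one to the edges of a tree. Each element of $N$ is placed at a node, deleting an edge produces the corresponding split, and every *empty* node, which carries no element, has degree at least three. We show that there are at most two empty nodes. The tree then has at most $J+2$ nodes and $J+1$ edges.

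The branches at an empty node partition $N$ into at least three sets, each of which is a cluster of an unrefuted split. Fix a cell $c=(l,y)$. On any branch that does not contain $l$, the values $p_z(c)$ are at most the values outside that branch. There are at least two such branches. So on all of them, $p_z(c)$ equals $\min_{z'}p_{z'}(c)$.

Now take an edge with an empty node on each side, and let $S$ be its split. The side that contains $l$ includes an empty node and at least two of that node's branches. One of these branches does not contain $l$. Hence $\overline p_S(c)=\min_zp_z(c)$, and the gap is this single point, in every cell. All such edges thus have the same gap function, so there is at most one. Three empty nodes would span at least two such edges.

For attainment, let $Y$ be constant and $p_z(l)=1/(2J)$ for all $z\neq l$. Every split is unrefuted. The $J$ splits with a single-treatment cluster have distinct gap functions. All other splits, which exist when $J\geq4$, share one further gap function. ∎

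### A.3 Proof of Proposition 1

Let $S^*\in\mathcal K$ be valid. By (1), $\pi_{ljk}=\mathbb P[D(j)=l\neq D(k)]$ for $l\in S^*(j)$, and $\pi_{ljk}=-\mathbb P[D(k)=l\neq D(j)]$ for $l\in S^*(k)$. Hence $\frac12\sum_l|\pi_{ljk}|=\mathbb P[D(j)\neq D(k)]$. By Assumption 1, the numerator of $\beta_{jk}$ equals $\mathbb E[Y(D(j))-Y(D(k))]$, to which only individuals with $D(j)\neq D(k)$ contribute. This proves the formula.

For these individuals, $D(j)$ is almost surely a treatment with $\pi_{ljk}>0$, and $D(k)$ is a treatment with $\pi_{ljk}<0$. Any unrefuted split $S$ that separates $j$ and $k$ places the former in $S(j)$ and the latter in $S(k)$. ∎

### A.4 Proof of Theorem 3

**Part (a).** Necessity follows from (1) and (2). For sufficiency, take $j\notin S_b$ and $k\in S_b$. Validity of the split shows that $D(j)\neq D(k)$ implies $D(j)\notin S_b$ and $D(k)\in S_b$. Hence $\mathbb P[D(j)=l\neq D(k)]=\pi_{ljk}$ for every $l\notin S_b$. This is zero unless $l\in S(j)$, which gives (1).

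**Part (b).** Let $S$ have $C\geq3$ and be valid for two comparison clusters. Fix $l$, and let $S_b$ be one of the two with $l\notin S_b$. By (1), $\{D(z)=l\}=\{D(k)=l\}$ for all $k\in S_b$ and $z\notin S_b\cup S(l)$. Such a $z$ exists because $C\geq3$. So the event $\{D(z)=l\}$ is the same for all $z\notin S(l)$. By (1), it is also contained in $\{D(j)=l\}$ for all $j\in S(l)$. It is therefore the event of taking $l$ under every offer.

Two facts follow. No link joins two clusters of $S$, and $\min_z\mathbb P[D=l|Z=z]$ equals the share of individuals who always take $l$. The first fact applies to any classification with at least three clusters that is valid for two comparison clusters.

Conversely, suppose that no link joins two clusters of $S'$. By the second fact, only those who always take $l$ do so under an offer outside $S'(l)$. Every individual therefore either has a constant treatment or has $D(z)\in S'(z)$ for all $z$. Both types satisfy (1) for every comparison cluster. ∎

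### A.5 Proof of Theorem 4

**Part (a).** Suppose that $v_q(S)\leq\epsilon$, and take $s=|S_1|$. Fix a test $t=(l,A)$ and let $e=x_l$, so that $|S(l)|=s_e$.

If some $z\notin S(l)$ had $q_z>q_{(s_e+1)}+\epsilon$, then $z$ and all members of $S(l)$ would have values above $q_{(s_e+1)}$. That would be $s_e+1$ values, which is impossible. If some $z\in S(l)$ had $q_z<q_{(s_e)}-\epsilon$, then $z$ and all offers outside $S(l)$ would have values below $q_{(s_e)}$. That would be $J-s_e+1$ values, which is also impossible. So $S$ satisfies (4).

Conversely, suppose that a split satisfies (4) for some $s$, and let $e=x_l$. For $j\in S(l)$ and $k\notin S(l)$,

$$q_k-q_j\leq\big(q_{(s_e+1)}+\epsilon\big)-\big(q_{(s_e)}-\epsilon\big)\leq2\epsilon .$$

For each $s$, (4) consists of $O(JT)$ clauses with two Boolean variables each. Satisfiability of such a system can be decided, and a solution found, in linear time (Aspvall et al., 1979). To make both clusters nonempty, add $x_{j'}=1$ and $x_{k'}=0$ and try all pairs $(j',k')$. To check whether every member separates $j$ and $k$, also add the two clauses that express $x_j=x_k$.

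**Part (b).** A *matching cut* of a graph is a partition of its vertices into two nonempty sets such that every vertex has at most one neighbor in the other set. Deciding whether one exists is NP-complete (Chvátal, 1984).

Given a simple graph with at least two vertices, let the treatments be the triples $(a,u,w)$ of vertices, so that $J\geq8$. Call $(a,u,w)$ a copy of $a$. Arrange the copies of each vertex in a cycle, and let $\sigma(l)$ be the successor of $l$. Put $\epsilon=1/(6J)$. For $l=(a,u,w)$ and $z\neq l$, set $q_z(l)=\epsilon$, with the following exceptions:

- $q_{\sigma(l)}(l)=3\epsilon$;
- if $a$ and $w$ are distinct neighbors of $u$, then $q_{(u,u,u)}(l)=2\epsilon$ and $q_{(w,w,w)}(l)=0$.

Assign the remaining probability under offer $z$ to treatment $z$, so that $q_z(z)\geq1/2\geq3\epsilon$.

Suppose that a split divides the copies of some vertex. Then each cluster contains a treatment $l$ whose successor lies in the other cluster. The larger cluster has at least four members, so it contains an offer $z$ with $q_z(l)\leq\epsilon$. Hence $v_q(S)\geq2\epsilon$.

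Any other split is a partition of the vertices. Its violation for $l=(a,u,w)$ exceeds $\epsilon$ exactly when $a$ and $w$ are distinct neighbors of $u$ that both lie in the cluster opposite to $u$. In that case the violation equals $2\epsilon$. So some split has $v_q(S)\leq\epsilon$ if the graph has a matching cut, and all splits have $v_q(S)\geq2\epsilon$ otherwise. ∎

### A.6 Proof of Theorem 5

**Part (a).** Apply the argument of Appendix A.3 within each stratum that the split separates.

**Part (b).** Leave unchanged the strata that no unrefuted split separates. In any other stratum $(j,k)$, let the individuals with $D(j)=D(k)$ have treatment and outcome density $\min\{p_j,p_k\}$. The remaining individuals draw their treatment and outcome under offer $j$ from the density proportional to $(p_j-p_k)_+$. Under offer $k$, they draw independently from the density proportional to $(p_k-p_j)_+$.

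For every unrefuted split $S$ that separates the stratum, the first of these two densities is supported on $S(j)$ and the second on $S(k)$. The two draws therefore concern different treatments and define a population. This population generates the data and satisfies (1) in the stratum for every such $S$.

If no member of $\mathcal K$ separates the stratum, make one further change. Take equal positive masses of individuals who always take $l$ and who always take $m$, for two treatments $l\neq m$. Exchange their treatments and outcomes under offer $j$. The data are unchanged, and both $(D(j),D(k))=(l,m)$ and $(m,l)$ now occur. No split that separates the stratum allows both types. This proves the first claim.

For the last claim, take $\mathcal K=\{S\}$. If $S$ separates every pair that $S'$ separates, then each cluster of $S'$ lies within one cluster of $S$, so $S'=S$.

**Part (c).** A given split can be checked in polynomial time. For hardness, let the treatments be the vertices of a graph, let $Y$ be constant, and fix a small rational $\eta>0$. In stratum $(j,k)$, everyone takes $k$ under offer $k$. If $j$ and $k$ are adjacent, then under offer $j$ a share $\eta/J$ takes each neighbor $l\neq k$ of $j$. Everyone else takes $j$ under offer $j$. Compliance is at least $1-\eta$.

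A split is unrefuted if and only if, whenever it separates adjacent vertices $j$ and $k$, all other neighbors of $j$ lie in $S(j)$. These splits are exactly the matching cuts of the graph. ∎
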